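\documentclass[conference,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Alphabet Size in Very Pliable Index Coding:\\ Sharp Thresholds and Prescribed Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In very pliable index coding, each receiver must decode some message that it lacks, and its choice may depend on the message values. Such codes cannot in general be concatenated, so the usual relations between different message sizes are unavailable. This paper shows that, for any finite range of alphabet sizes and up to lower-order terms, the only relation among the optimal codeword lengths is that they are nondecreasing. More precisely, every finite nondecreasing sequence whose first term exceeds a polylogarithmic floor is, within two bits, the sequence of excess lengths (codeword length minus message length) of one instance. The construction uses instances with a threshold at any chosen alphabet size. For example, for every $d\geq2$, some instance has optimal rate at most $3d^2$ for binary messages and more than $2^d/3$ for every larger alphabet. Random side information permits no such gap: over any fixed alphabet, $n$ receivers that hold each of $n^{\Theta(1)}$ messages independently with a constant probability need rate $\Theta(\log n)$ with high probability.
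\end{abstract}

\section{Introduction}

In most communication problems, a code for short messages also serves long ones: the sender cuts each message into pieces and applies the code to each piece. This is so in index coding~\cite{BBJK}, where a sender broadcasts to receivers that each know some messages and want a specified other one. It remains so in pliable index coding~\cite{BF}, where the code designer chooses which new message each receiver decodes. In both problems, the optimal codeword length for an alphabet of size $k$ is at most $\lceil\log_2 k\rceil$ times that for binary messages, and the best rate is approached by long messages.

Ong and Vellambi~\cite{OV} introduced \emph{very pliable} (VP) index coding, in which the index of the decoded message may vary with the message values. Cutting and repeating now fails, because the pieces that a receiver obtains may belong to different messages. They exhibited a three-message instance whose optimal rate is about $1.73$ for $k=4$ but tends to $2$ as $k$ grows. As a substitute for concatenation, they proved that doubling the alphabet costs at most $m-1$ further bits, where $m$ is the number of messages, provided that every receiver has some side information.

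These findings raise a basic question: \emph{how can the optimal length of a VP code depend on the alphabet size?} For instance, does a short code for binary messages guarantee a reasonably short code for ternary messages? Analogous questions have been studied for the zero-error capacity of a graph, where the finite-length behaviour can be very irregular~\cite{AL,Chen}. There, however, it is always constrained by concatenation.

Answering the question requires converse bounds that are strong on small alphabets. Decoding-chain bounds for pliable index coding~\cite{LT,OVSK} start from a fixed decoding choice, which a VP code need not have. The $\Theta(\log n)$ rate established by Song and Fragouli~\cite{SF} for $n$ receivers with random side information concerns linear codes, and very pliability helps only non-linear codes~\cite[Thm.~2]{OV}.

\subsection{Contributions}

Let $\ell_k$ be the optimal VP codeword length, in bits, for alphabet size $k$. We prove the following.
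\begin{enumerate}
\item \emph{The optimal lengths can be prescribed.} Let $1\leq\lambda_2\leq\dots\leq\lambda_K$ satisfy $\lambda_2\geq3\log K\cdot\log^2(8K\lambda_K)$. Then one instance has $\ell_k$ within two bits of $\log k+\lambda_k$ for all $2\leq k\leq K$ (Theorem~\ref{thm:main}). Hence, for fixed $K$, the limits of rescaled vectors $(\ell_2,\dots,\ell_K)$ are exactly the nonnegative nondecreasing vectors (Corollary~\ref{cor:cone}).
\item \emph{One extra letter can raise the rate superpolynomially.} For all integers $\kappa,d\geq2$, some instance has rate at most $3d^2$ at alphabet size $\kappa$, and at least $2^d(1-\log\kappa/\log k)$ at every size $k>\kappa$. Every pliable code for it has rate at least $2^d$ (Theorem~\ref{thm:threshold} and Corollary~\ref{cor:gap}).
\item \emph{Random instances have no such gap.} Suppose that $n$ receivers hold each of $n^{\Theta(1)}$ messages independently with a fixed probability in $(0,1)$. For every fixed alphabet, the optimal VP rate is $\Theta(\log n)$ with high probability (Theorem~\ref{thm:random}).
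\end{enumerate}

As in~\cite{OV}, we study the largest fraction $\delta$ of message realisations that can share a codeword. Our main tool is an operation on instances that turns $\delta$ into roughly $g\delta^2$, for a chosen integer $g$ with $g\delta$ small. Result~2 follows by iterating it. The iteration is in the spirit of Valiant's amplification of probabilities~\cite{Valiant} and of the use of lexicographic products to enlarge gaps in index coding~\cite{BKL}. Result~1 combines the resulting thresholds with a VP version of an instance of Alon et al.~\cite{AHLSW}. Result~3 uses Fourier analysis and the reverse small-set expansion inequality of Mossel et al.~\cite{MORSS}.

\section{Problem Formulation}\label{sec:formulation}

We write $[a:b]=\{a,\dots,b\}$ and $[k]=[0:k-1]$, and $\log$ is to base two. The \emph{density} of $C\subseteq[k]^V$ is $|C|/k^{|V|}$. For $x,y\in[k]^V$, let $\Delta(x,y)=\{i\in V:x_i\neq y_i\}$.

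A sender has messages $X_i\in[k]$, $i\in V$, where $k\geq2$ and $m=|V|$. We label each receiver by its \emph{request set} $R\subseteq V$, the indices of the messages that it lacks. Its side information is thus $X_{V\setminus R}$. An \emph{instance} is a pair $\cP=(V,\cR)$, where $\cR$ is a nonempty family of nonempty request sets.

A \emph{VP code} of size $t$ consists of
\begin{itemize}
\item an encoder $\mathsf E:[k]^V\to[t]$, and
\item for each $R\in\cR$, a decoder that, for every $x\in[k]^V$, maps $(\mathsf E(x),x_{V\setminus R})$ to a pair $(i,x_i)$ with $i\in R$.
\end{itemize}
The code is \emph{pliable} if the index $i$ depends only on $R$.

Let $t_k=t_k(\cP)$ be the least size of a VP code. The optimal length and the optimal rate are
\begin{equation}
\ell_k=\log t_k,\qquad \alpha_k=\ell_k/\log k.
\end{equation}
Put $\alpha_*=\inf_k\alpha_k$ and $\alpha_\infty=\liminf_{k\to\infty}\alpha_k$. The rates $\beta_k$ and $\beta_*$ are defined in the same way for pliable codes. The \emph{excess length} $\ell_k-\log k$ is nonnegative by~\cite[Thm.~1]{OV}.

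Let $C\subseteq[k]^V$ and $x\in C$. We say that $R\subseteq V$ is \emph{blocked at $x$ in $C$} if, for every $i\in R$, some $y\in C$ satisfies
\begin{equation}
i\in\Delta(x,y)\subseteq R.
\end{equation}
Equivalently, a receiver that knows $x_{V\setminus R}$ and is told that the realisation lies in $C$ cannot determine any message in $R$. We call $C$ \emph{decodable} for $\cP$ if no request set is blocked at any point of $C$. The maximal decodable sets are the hyperedges of the coding hypergraph of~\cite{OV}. An encoder admits VP decoders if and only if all its preimages are decodable. Let $\delta_k=\delta_k(\cP)$ be the largest density of a decodable set.

We will use three consequences of the definitions.
\begin{itemize}
\item[(P1)] For $x,y\in C$, the set $\Delta(x,y)$ is blocked at $x$. A union of sets blocked at $x$ is blocked at $x$.
\item[(P2)] Subsets of a decodable set are decodable, and so are its translates modulo $k$.
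\item[(P3)] Let $\cQ=(W,\cS)$ be an instance with $W\subseteq V$. Let $C'$ consist of the points of $C$ at which no member of $\cS$ is blocked in $C$. Then, for each $z\in[k]^{V\setminus W}$, the section $\{u\in[k]^W:(u,z)\in C'\}$ has density at most $\delta_k(\cQ)$.
\end{itemize}
For (P3), note that a set blocked at $u$ in the section is blocked at $(u,z)$ in $C$. The section is therefore decodable for $\cQ$.

\begin{example}\label{eg:basic}
Take $V=[0:k]$, with request sets $[1:k]$, $\{0\}$, and $\{0,u\}$ for $u\in[1:k]$. Let $C$ consist of the realisations in which exactly one of $x_1,\dots,x_k$ is zero, say $x_j$, and $x_0=j-1$. Receiver $[1:k]$ reads $j$ from $x_0$ and decodes $X_j=0$. Every other receiver misses at most one of $x_1,\dots,x_k$, so it can locate the zero and decode $X_0$. Thus $C$ is decodable, and its density is $k^{-1}(1-1/k)^{k-1}>1/(ek)$.

In a pliable code, receiver $[1:k]$ decodes a fixed $X_j$. Two distinct realisations that agree outside $\{0,j\}$ then need different codewords, so every preimage has density at most $1/k^2$.
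\end{example}

\section{Results}

We first relate the size of a code to the density of a decodable set. The lower bound below is the counting argument of~\cite{OV}. The upper bound is a standard random covering argument, used for index codes in~\cite{AHLSW}.

\begin{lemma}\label{lem:cover}
Every instance satisfies $t_k\leq t_{k+1}$ and
\begin{equation}
1/\delta_k\leq t_k\leq mk/\delta_k.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover}]
Restricting an encoder on $[k+1]^V$ to $[k]^V$ keeps its preimages decodable, so $t_k\leq t_{k+1}$. The preimages of an encoder cover $[k]^V$, so $t_k\delta_k\geq1$.

Take $s=\lceil m\ln k/\delta_k\rceil\leq mk/\delta_k$ independent uniform translates of a decodable set of density $\delta_k$. The expected number of uncovered points is $k^m(1-\delta_k)^s<1$, so some choice of translates covers $[k]^V$. Encode each point by the first translate that contains it. By (P2), all preimages are decodable.
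\end{IEEEproof}

Next, we generalise Example~\ref{eg:basic} by replacing each message with a whole instance. Given $\cP=(V,\cR)$ and an integer $g\geq1$, take disjoint copies $(V_j,\cR_j)$ of $\cP$ for $j\in[0:g]$. The instance $\cP^{[g]}$ has message set $V_0\cup\dots\cup V_g$ and all request sets of the following two types:
\begin{itemize}
\item Type A: $R_1\cup\dots\cup R_g$, where $R_j\in\cR_j$ for each $j\in[1:g]$.
\item Type B: $R_0\cup F$, where $R_0\in\cR_0$ and $F$ is any subset, possibly empty, of a single $V_u$ with $u\in[1:g]$.
\end{itemize}
The definition does not involve the alphabet size.

\begin{lemma}\label{lem:square}
For every $k\geq2$, writing $\delta=\delta_k(\cP)$,
\begin{equation}\label{eq:square}
g\delta^2(1-2g\delta)\leq\delta_k\big(\cP^{[g]}\big)\leq g\delta^2.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:square}]
Write a realisation as $x=(x^{(0)},\dots,x^{(g)})$, where $x^{(j)}$ is its restriction to $V_j$.

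\emph{Lower bound.} Let $D$ be a decodable set for $\cP$ of density $\delta$. The union of $g$ independent uniform translates of $D$ has expected density
\[
1-(1-\delta)^g\geq g\delta(1-\delta)^{g-1}.
\]
By (P2), there are pairwise disjoint decodable sets $D_1,\dots,D_g$, some possibly empty, whose union has at least this density.

Let $C$ consist of those $x$ for which exactly one index $j\in[1:g]$ satisfies $x^{(j)}\in D$, and this index also satisfies $x^{(0)}\in D_j$. The density of $C$ is at least
\[
\delta(1-\delta)^{g-1}\cdot g\delta(1-\delta)^{g-1}\geq g\delta^2(1-2g\delta).
\]
We check that every receiver can decode once it knows that $x\in C$.

A type-A receiver knows $x^{(0)}$, which determines $j$ because $D_1,\dots,D_g$ are disjoint. It then knows that $x^{(j)}\in D$, and it knows $x^{(j)}$ outside $R_j$. It can therefore decode a message in $R_j$.

A type-B receiver knows $x^{(v)}$ for all $v\in[1:g]\setminus\{u\}$. If one of these lies in $D$, its index is $j$; otherwise $j=u$. The receiver then knows that $x^{(0)}\in D_j$, and decodes a message in $R_0$.

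\emph{Upper bound.} Now let $C$ be any decodable set for $\cP^{[g]}$. For $j\in[1:g]$, let $C_j$ consist of the points of $C$ at which no member of $\cR_j$ is blocked in $C$. If a point of $C$ lay in no $C_j$, then by (P1) a type-A request set would be blocked at it. Hence $C=C_1\cup\dots\cup C_g$, and it suffices to show that each $C_j$ has density at most $\delta^2$.

Fix $j$, and fix the values $z$ of all messages outside $V_0\cup V_j$. Consider the projection
\[
\Pi=\{a\in[k]^{V_0}:(a,b,z)\in C\text{ for some }b\in[k]^{V_j}\}.
\]
We claim that $\Pi$ is decodable for $(V_0,\cR_0)$. Suppose instead that $R_0\in\cR_0$ is blocked at $a$ in $\Pi$, and choose $x=(a,b,z)\in C$. For each $i\in R_0$, there is $a^i\in\Pi$ with $i\in\Delta(a,a^i)\subseteq R_0$. Choose $y^i=(a^i,b^i,z)\in C$. Then
\[
\bigcup_{i\in R_0}\Delta(x,y^i)=R_0\cup F\quad\text{for some }F\subseteq V_j.
\]
This is a type-B request set, and by (P1) it is blocked at $x$ in $C$. The contradiction proves the claim.

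So $\Pi$ has density at most $\delta$. The section $\{b:(a,b,z)\in C_j\}$ is empty for $a\notin\Pi$, and by (P3) it has density at most $\delta$ for $a\in\Pi$. Averaging over $a$ and $z$ shows that $C_j$ has density at most $\delta^2$.
\end{IEEEproof}

The factor $g$ in \eqref{eq:square} is the same for all alphabets. We can tune it to offset most of the squaring at one chosen alphabet size. At every larger size, the ratio to the tuned density is then essentially squared at each step.

\begin{theorem}\label{thm:threshold}
For all integers $\kappa,d\geq2$, there is an instance $\cT_{\kappa,d}$ with at most $\kappa^{3d^2}$ messages such that
\begin{align}
t_k&\leq\kappa^{3d^2} &&\text{for all }k\leq\kappa,\label{eq:below}\\
\delta_k&\leq(\kappa/k)^{2^d} &&\text{for all }k>\kappa.\label{eq:above}
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
Let $\cP_0$ have three messages and all seven nonempty request sets. By (P1), its decodable sets have at most one point, so $\delta_k(\cP_0)=k^{-3}$. Put $\epsilon=\kappa^{-3}$, and define recursively
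\[
\mu_l=\delta_\kappa(\cP_l),\qquad g_l=\lfloor\epsilon/\mu_l\rfloor,\qquad\cP_{l+1}=\cP_l^{[g_l]}.
\]
If $\mu_l\leq\epsilon$, as holds for $l=0$, then $g_l\geq1$ and $\epsilon/2\leq g_l\mu_l\leq\epsilon$. Lemma~\ref{lem:square} then gives $\mu_{l+1}\leq\epsilon\mu_l\leq\epsilon$, so the recursion is well defined. It also gives
\begin{equation}\label{eq:mu}
\mu_{l+1}\geq(1-2\epsilon)g_l\mu_l^2\geq\frac{\epsilon}{4}\mu_l\geq\kappa^{-5}\mu_l.
\end{equation}
Set $h=d-1$ and $\cT_{\kappa,d}=\cP_h$.

By \eqref{eq:mu}, $\mu_l\geq\kappa^{-3-5l}$, and hence $g_l+1\leq\kappa^{5l+1}$. The number of messages of $\cP_h$ is therefore
\[
m=3\prod_{l=0}^{h-1}(g_l+1)\leq\kappa^{2+h+5h(h-1)/2}.
\]
Since $h\geq1$,
\[
m\kappa/\mu_h\leq\kappa^{(5h^2+7h+12)/2}\leq\kappa^{3(h+1)^2}.
\]
This bounds $m$ as claimed and, by Lemma~\ref{lem:cover}, proves \eqref{eq:below}.

Now fix $k>\kappa$, and let
\[
r_l=\frac{\delta_k(\cP_l)}{(1-2\epsilon)\mu_l}.
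\]
The upper bound in \eqref{eq:square} and the first inequality in \eqref{eq:mu} give
\[
r_{l+1}\leq\frac{g_l\,\delta_k(\cP_l)^2}{(1-2\epsilon)^2g_l\mu_l^2}=r_l^2.
\]
As $\kappa^3\geq2\kappa+2$, we have $1-2\epsilon\geq\kappa/(\kappa+1)\geq\kappa/k$. Thus $r_0=(\kappa/k)^3/(1-2\epsilon)\leq(\kappa/k)^2$, and
\[
\delta_k(\cP_h)\leq r_h\leq r_0^{2^h}\leq(\kappa/k)^{2^d},
\]
which is \eqref{eq:above}.
\end{IEEEproof}

\begin{corollary}\label{cor:gap}
The instance $\cT_{\kappa,d}$ satisfies $\alpha_\kappa\leq3d^2$, whereas
\begin{equation}\label{eq:gap}
\alpha_k\geq2^d\Big(1-\frac{\log\kappa}{\log k}\Big)\quad\text{for all }k>\kappa,
\end{equation}
and $\alpha_\infty\geq2^d$ and $\beta_*\geq2^d$. In particular, for no $\kappa\geq2$ is $\ell_{\kappa+1}$ bounded by a polynomial in $\ell_\kappa$ over all instances.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gap}]
The VP bounds follow from Theorem~\ref{thm:threshold} and $t_k\geq1/\delta_k$. A pliable code can be repeated $s$ times, so $\beta_k\geq\beta_{k^s}\geq\alpha_{k^s}$ for all $k$ and $s$. Letting $s\to\infty$ gives $\beta_k\geq2^d$. For the last assertion, fix $\kappa$ and let $d\to\infty$.
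\end{IEEEproof}

For $\kappa=2$, the right-hand side of \eqref{eq:gap} exceeds $2^d/3$ for every $k\geq3$.

We now use thresholds at different alphabet sizes to prescribe a whole sequence of lengths.

\begin{theorem}\label{thm:main}
Let $K\geq2$ be an integer, and let $1\leq\lambda_2\leq\dots\leq\lambda_K$ be real numbers with
\begin{equation}\label{eq:floor}
\lambda_2\geq3\log K\cdot\log^2(8K\lambda_K).
\end{equation}
There is an instance for which
\begin{equation}
|\ell_k-\log k-\lambda_k|<2\quad\text{for all }k\in[2:K].
\end{equation}
\end{theorem}

The proof needs two lemmas. The first provides instances whose excess length is nearly constant. Let $\cH_M$ have message set $[0:M]$, and let its request sets be all the two-element subsets. The index-coding version of this instance, and checksums like those below, appear in~\cite[Sec.~3]{AHLSW}.

\begin{lemma}\label{lem:pairs}
For $2\leq k\leq M$,
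\begin{equation}
\delta_k(\cH_M)\leq\frac1{(k-1)M+1},\qquad t_k(\cH_M)<4kM.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pairs}]
A set $C$ is decodable for $\cH_M$ if and only if no two of its points are at Hamming distance exactly two. Necessity follows from (P1). Conversely, suppose that $\{i,j\}$ is blocked at $x$, with witnesses $y$ for $i$ and $y'$ for $j$. Either one of $y,y'$ is at distance two from $x$, or $y$ and $y'$ are at distance two from each other.

Let $C$ be decodable. A \emph{line in direction $i$} is a set of $k$ points that agree outside coordinate $i$. Of the $M+1$ lines through $x\in C$, at most one contains another point of $C$. Let $U(x)$ be the union of the lines through $x$ that contain no other point of $C$, so that $|U(x)|\geq(k-1)M+1$.

Suppose that $z\in U(x)\cap U(y)$ for distinct $x,y\in C$. Since $y\notin U(x)$ and $x\notin U(y)$, the point $z$ is neither $x$ nor $y$, and the lines joining $z$ to $x$ and to $y$ have different directions. Then $x$ and $y$ are at distance two, which is impossible. So the sets $U(x)$ are pairwise disjoint, which proves the density bound.

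For the code, choose a prime $p$ with $M<p\leq2M$, and send
\[
\Big(\sum_i x_i\bmod(2k-1),\ \sum_i i\,x_i\bmod p\Big).
\]
Suppose that two realisations with the same codeword differ in exactly two coordinates $i$ and $j$, by the integers $a$ and $b$. As $|a+b|\leq2k-2$, the first checksum forces $b=-a$. The second then shows that $p$ divides $(i-j)a$. This is impossible, since $0<|i-j|<p$ and $0<|a|<p$. Hence all preimages are decodable, and the code has size $(2k-1)p<4kM$.
\end{IEEEproof}

The second lemma lets us take maxima and approximate minima of lengths. For instances $\cP=(V,\cR)$ and $\cQ=(W,\cS)$ on disjoint message sets, define
\begin{align*}
\cP\sqcup\cQ&=(V\cup W,\ \cR\cup\cS),\\
\cP\vee\cQ&=(V\cup W,\ \{R\cup S:R\in\cR,\ S\in\cS\}).
\end{align*}

\begin{lemma}\label{lem:minmax}
For every $k\geq2$,
\begin{align}
t_k(\cP\sqcup\cQ)&=\max\{t_k(\cP),t_k(\cQ)\},\label{eq:max}\\
t_k(\cP\vee\cQ)&\leq\min\{t_k(\cP),t_k(\cQ)\},\label{eq:min}\\
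\delta_k(\cP\vee\cQ)&\leq\delta_k(\cP)+\delta_k(\cQ).\label{eq:sum}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:minmax}]
For $\cP\sqcup\cQ$, send the sum of the two codewords modulo the larger code size. Each receiver knows all messages of the other instance, and can subtract its codeword. Conversely, fixing the messages of one instance yields a code for the other. This proves \eqref{eq:max}.

A code for either $\cP$ or $\cQ$ serves every receiver of $\cP\vee\cQ$, which proves \eqref{eq:min}.

Let $C$ be decodable for $\cP\vee\cQ$. By (P1), at each point of $C$, either no member of $\cR$ is blocked or no member of $\cS$ is blocked. By (P3), the points of these two kinds have densities at most $\delta_k(\cP)$ and $\delta_k(\cQ)$, respectively. This proves \eqref{eq:sum}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $M_j=\lfloor2^{\lambda_j}\rfloor$ and $d=\lceil\log(4K\lambda_K)\rceil$. Then $2\leq d\leq\log(8K\lambda_K)$, so \eqref{eq:floor} gives
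\begin{equation}\label{eq:M2}
M_2\geq K^{3d^2}\geq K.
\end{equation}
In particular, $KM_K\leq2^{2\lambda_K}$, and hence
\begin{equation}\label{eq:tiny}
(1-1/K)^{2^d}\leq2^{-2^d/K}\leq2^{-4\lambda_K}\leq(KM_K)^{-2}.
\end{equation}
Using disjoint message sets throughout, define
\begin{align*}
\cQ_2&=\cH_{M_2},\\
\cQ_j&=\cH_{M_j}\vee\cT_{j-1,d}\quad\text{for }j\in[3:K],
\end{align*}
and let $\cP=\cQ_2\sqcup\dots\sqcup\cQ_K$. Fix $k\in[2:K]$. By \eqref{eq:max}, $t_k(\cP)=\max_jt_k(\cQ_j)$.

For $j\leq k$, Lemma~\ref{lem:pairs} and \eqref{eq:min} give $t_k(\cQ_j)<4kM_j\leq4kM_k$. For $j>k$, the alphabet size $k$ is at most the threshold $j-1$. So \eqref{eq:min}, \eqref{eq:below} and \eqref{eq:M2} give $t_k(\cQ_j)\leq K^{3d^2}\leq M_k$. Therefore $t_k(\cP)<4kM_k$.

For the lower bound, let $N=(k-1)M_k+1\leq KM_K$. If $k\geq3$, then \eqref{eq:above} and \eqref{eq:tiny} give
\[
\delta_k(\cT_{k-1,d})\leq(1-1/k)^{2^d}\leq N^{-2}.
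\]
By Lemma~\ref{lem:pairs} and \eqref{eq:sum}, $\delta_k(\cQ_k)\leq N^{-1}+N^{-2}$. For $k=2$, this inequality follows from Lemma~\ref{lem:pairs} alone. Hence
\[
t_k(\cP)\geq t_k(\cQ_k)\geq\frac{N^2}{N+1}>N-1\geq\frac{kM_k}2.
\]
Since $2^{\lambda_k-1}<M_k\leq2^{\lambda_k}$, we conclude that $k2^{\lambda_k-2}<t_k(\cP)<k2^{\lambda_k+2}$.
\end{IEEEproof}

\begin{corollary}\label{cor:cone}
Fix $K\geq2$.
\begin{enumerate}
\item The closure of the set of vectors $c\,(\ell_2,\dots,\ell_K)$, over all instances and all $c>0$, is
\[
\{(u_2,\dots,u_K):0\leq u_2\leq\dots\leq u_K\}.
\]
\item A linear form $\sum_{k=2}^Ka_k\ell_k$ is bounded below over all instances if and only if $\sum_{k=j}^Ka_k\geq0$ for every $j\in[2:K]$.
\item Each of the $(K-1)!$ strict orderings of $\alpha_2,\dots,\alpha_K$ occurs for some instance.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cone}]
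Every length vector is nonnegative and nondecreasing by Lemma~\ref{lem:cover}. Conversely, given such a vector $u$, put $\lambda_k=su_k+\sqrt s$. For large $s$, condition \eqref{eq:floor} holds, because its right-hand side is $O(\log^2s)$. The instances of Theorem~\ref{thm:main} then satisfy $\ell_k/s\to u_k$ as $s\to\infty$. This proves part~1.

In part~2, sufficiency follows by summation by parts. For necessity, take $u_k=0$ for $k<j$ and $u_k=1$ for $k\geq j$ above. Then $s^{-1}\sum_ka_k\ell_k\to\sum_{k\geq j}a_k$.

For part~3, choose $w_2,\dots,w_K$ in the desired order, and so close to $1$ that $u_k=w_k\log k$ is positive and increasing. Then $\alpha_k/s\to w_k$.
\end{IEEEproof}

\begin{remark}
The instance in Theorem~\ref{thm:main} has more than $2^{\lambda_K}$ messages, which is consistent with the bound $\ell_{2k}\leq\ell_k+m-1$ of~\cite[Thm.~5]{OV}. Corollary~\ref{cor:cone} shows that a bound of this kind must depend on the instance: for no $k$ do constants $A,B$ exist such that $\ell_{2k}\leq A\ell_k+B$ always holds. We do not know whether the right-hand side of \eqref{eq:floor} can be replaced by a function of $K$ alone.
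\end{remark}

The instances above are highly structured. We finally show that, for random side information and a fixed alphabet, VP codes improve on uncoded transmission by at most a constant factor.

\begin{theorem}\label{thm:random}
Fix $q\in(0,1)$, and let $m=m(n)$ satisfy $nq^m\to0$ and $\log m=n^{o(1)}$. Let each of $n$ receivers hold each of $m$ messages independently with probability $q$. With probability tending to one, all request sets are nonempty and, simultaneously for all $k\geq2$,
\begin{equation}\label{eq:random}
(c_q-o(1))\frac{\log n}{\log k}\leq\alpha_k\leq\beta_k\leq(1+o(1))\frac{\log n}{\log(1/q)},
\end{equation}
where $c_q=\min\{q,1-q\}/(4\max\{q,1-q\})$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
Let $R_1,\dots,R_n$ be the request sets, and put
\[
L=\min\Big\{m,\Big\lceil\frac{\log n+\log\log n}{\log(1/q)}\Big\rceil\Big\}.
\]
The probability that some receiver holds all of the first $L$ messages is at most $nq^L\to0$. Otherwise, all request sets are nonempty, and sending these $L$ messages is a pliable code. This proves the upper bound.

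For the lower bound, Lemma~\ref{lem:cover} gives $\ell_k\geq\ell_2\geq\log(1/\delta_2)$. It therefore suffices to bound $\delta_2$. Put
\begin{gather*}
\gamma=n^{-1/4},\qquad\theta=1-\gamma,\\
\rho=q-(1-q)\theta,\qquad\sigma=q+(1-q)\theta.
\end{gather*}
For $S\subseteq V$, define
\[
A(S)=\frac1n\sum_{j=1}^n(-\theta)^{|S\cap R_j|},\quad B(S)=\frac1n\sum_{j=1}^n\theta^{|S\cap R_j|}.
\]
Their expectations are $\rho^{|S|}$ and $\sigma^{|S|}$. We first show that, with probability tending to one,
\begin{equation}\label{eq:uniform}
\big|A(S)-\rho^{|S|}\big|\leq3\gamma\quad\text{for all }S\subseteq V.
\end{equation}

Let $s=\lceil\ln(1/\gamma)/((1-q)\gamma)\rceil$, so that $|\rho|^s\leq\sigma^s\leq\gamma$. By Hoeffding's inequality, $A(S)$ and $B(S)$ are within $\gamma$ of their expectations for all $S$ with $|S|\leq s$, except with probability at most
\[
4(m+1)^se^{-n\gamma^2/2}=\exp\big(n^{1/4+o(1)}-\sqrt n/2\big)\to0.
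\]
On this event, take any $S$ with $|S|>s$, and choose $S'\subseteq S$ of size $s$. Then $|A(S)|\leq B(S')\leq2\gamma$ and $|\rho|^{|S|}\leq\gamma$. This proves \eqref{eq:uniform}.

Assume \eqref{eq:uniform}, and let $C\subseteq\{0,1\}^V$ be decodable with density $\delta=\delta_2$. Let $X$ be uniform on $\{0,1\}^V$, and define the squared Fourier coefficients
\[
w(S)=\Big(\mathbb E\big[\mathbf 1_C(X)(-1)^{\sum_{i\in S}X_i}\big]\Big)^2.
\]
By Parseval's identity, $\sum_Sw(S)=\delta$.

Obtain $Y^j$ from $X$ by flipping each coordinate in $R_j$ independently with probability $1-\gamma/2$. For each $x\in C$, some coordinate in $R_j$ takes the same value at all points of $C$ that agree with $x$ outside $R_j$. Given $X=x$, the event $Y^j\in C$ requires that this coordinate is not flipped. Hence
\[
\sum_Sw(S)(-\theta)^{|S\cap R_j|}=\Pr[X\in C,\,Y^j\in C]\leq\gamma\delta/2.
\]
Averaging over $j$ and applying \eqref{eq:uniform} gives
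\begin{equation}\label{eq:noise}
\sum_Sw(S)\rho^{|S|}\leq4\gamma\delta.
\end{equation}
The left-hand side equals $\Pr[X\in C,\,Y\in C]$, where $Y$ is a $\rho$-correlated copy of $X$. That is, $Y$ is obtained by flipping every coordinate independently with probability $(1-\rho)/2$.

We use the following case of~\cite[Thm.~3.4]{MORSS}:

\textit{If $C_1,C_2\subseteq\{0,1\}^V$ both have density $\delta$, $X$ is uniform, and $Z$ is a $\tau$-correlated copy of $X$ with $0\leq\tau<1$, then $\Pr[X\in C_1,\,Z\in C_2]\geq\delta^{2/(1-\tau)}$.}

Apply this with $\tau=|\rho|$ and $C_1=C$. If $\rho\geq0$, take $Z=Y$ and $C_2=C$. If $\rho<0$, obtain $Z$ and $C_2$ from $Y$ and $C$ by flipping all coordinates. Together with \eqref{eq:noise}, this yields $\delta^{2/(1-|\rho|)}\leq4\gamma\delta$, that is,
\[
\log\frac1\delta\geq\frac{1-|\rho|}{1+|\rho|}\Big(\frac{\log n}4-2\Big).
\]
Since $\rho\to2q-1$, the right-hand side is $(c_q-o(1))\log n$.
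\end{IEEEproof}

\begin{remark}
The lower bound in \eqref{eq:random} weakens as $k$ grows. Theorem~\ref{thm:random} thus determines the order of $\alpha_k$ for each fixed $k$, but not that of $\alpha_*$.
\end{remark}

\end{document}
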